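# Optimal estimation of the multi-class Bayes error from corrupted soft labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes error measures how much room for improvement a classification task leaves. Ushio, Ishida and Sugiyama showed that, for two classes, isotonic calibration estimates it at rate $n^{-1/3}$ from soft labels distorted by an unknown increasing map. They left the multi-class case open. We determine the optimal rate for $K$ classes, each with its own unknown distortion. First, we prove that one-vs-rest isotonic calibration has worst-case error of exact order $(K/n)^{1/3}$ for $K\ge3$. Second, we construct a strictly better estimator and prove a matching lower bound: the minimax error is of order $(K/(n\log^2n))^{1/3}$, uniformly over $3\le K\le n^{1-\gamma}$ for any fixed $\gamma\in(0,1)$. Two classes are exceptional, with rate $n^{-1/2}$. Both estimators are instance-free and need no smoothness or margin condition.

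## 1 Introduction

A test error is hard to interpret without knowing the smallest error that any classifier could achieve, the *Bayes error*. Ishida et al. (2023) estimated it from *soft labels*, i.e., posterior class probabilities, without looking at the instances. Jeong et al. (2023) treated several classes in the same way. Confidence scores from people or language models, however, are seldom true posterior probabilities.

Ushio et al. (2026a) addressed this for two classes. They assume that each of $n$ instances comes with one hard label and with an unknown increasing transformation of its soft label. They calibrate the soft labels by isotonic regression and plug them into the formula for the Bayes error. Their main theorem bounds the estimation error, with probability at least $1-\delta$, by

$$
C\left(n^{-1/3}+\sqrt{\log(1/\delta)/n}\right).\tag{1}
$$

They name the extension to more classes as an important open direction. Their follow-up on other metrics (Ushio et al., 2026b) is also binary. To our knowledge, no guarantee was available for $K\ge3$, and it was not known whether calibration is the best use of such data.

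**Contribution of this paper** We strengthen (1) in two ways. First, we extend it to any number of classes, with explicit constants and a term that accounts for incorrectly ordered soft labels (Theorem 1). Second, we beat the cube-root rate and show that no further improvement is possible (Theorem 2, our main result). The worst-case expected absolute errors are as follows.

| | $K=2$ | $3\le K\le n^{1-\gamma}$ |
|---|---|---|
| Ushio et al. (2026a) | $O(n^{-1/3})$ | open |
| Isotonic calibration (Section 2) | $\Theta(n^{-1/2})$ | $\Theta\big((K/n)^{1/3}\big)$ |
| Best possible estimator (Section 3) | $\Theta(n^{-1/2})$ | $\Theta\big((K/(n\log^2n))^{1/3}\big)$ |

The binary rates are elementary and are included for contrast. With two classes, the Bayes classifier is a single threshold. With three, two increasing posteriors can cross arbitrarily often, which makes the problem nonparametric.

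## 2 Sharp analysis of isotonic calibration

This section sets up the problem and finds the exact rate of the calibration-based estimator. The proofs are in Appendix B.

### 2.1 Preliminaries

**Formulation and notations** Let $(x_i,\xi_i,y_i)$, $i\in[n]$, be independent copies of $(x,\xi,y)$. Here $x$ is an unobserved instance, $\xi\in[0,1]^K$ is its corrupted soft label, and $y\in[K]$ satisfies $\mathbb P(y=k\mid x,\xi)=\eta_k(x)$. From the pairs $(\xi_i,y_i)$ we estimate

$$
\mathrm{Err}^*=1-\mathbb E\max_k\eta_k(x).
$$

Let $\mathcal P_K$ be the set of distributions for which there are non-decreasing functions $g_k:[0,1]\to[0,1]$ with

$$
\eta_k(x)=g_k(\xi_k)\quad\text{almost surely, for every }k\in[K].
$$

This holds whenever $\xi_k=f_k(\eta_k(x))$ with strictly increasing $f_k$. The joint law of $\xi$ is otherwise unrestricted.

We write $u\wedge v=\min\{u,v\}$ and $u_+=\max\{u,0\}$. The positive constants $c,C$ may change between occurrences, and $\asymp$ means equality up to such constants.

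**Isotonic calibration** The non-decreasing least-squares fit $\hat p$ to $z_1,\dots,z_n$ is

$$
\hat p_i=\min_{l\ge i}\max_{j\le i}\frac{z_j+\dots+z_l}{l-j+1}.\tag{2}
$$

Its partial sums form the greatest convex minorant of the partial sums of $z$ (Robertson et al., 1988, Chapter 1). Consequently, changing one $z_i$ from $0$ to $1$ lowers no fitted value and raises their sum by exactly one.

For each class $k$, sort the sample by $\xi_{ik}$, breaking ties without using the labels. Let $\hat p_{ik}$ be the fit to the indicators $\mathbf 1\{y_i=k\}$. This is the one-vs-rest calibration of Zadrozny and Elkan (2002), without renormalization. Define

$$
\widehat{\mathrm{Err}}{}^{\rm iso}=1-\frac1n\sum_{i=1}^n\max_k\hat p_{ik}.
$$

For $K=2$ we take $\xi_2=1-\xi_1$ and use opposite orders for the two classes. This gives the estimator of Ushio et al. (2026a).

### 2.2 Main results

**A bound for any number of classes** We measure violations of the ordering by

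$$
\Delta_n=\inf_{r\ge0,\ g_1,\dots,g_K}\Big\{r+\frac1n\sum_{i,k}\big(|\eta_k(x_i)-g_k(\xi_{ik})|-r\big)_+\Big\},
$$

where the $g_k$ range over non-decreasing functions into $[0,1]$. On $\mathcal P_K$ we have $\Delta_n=0$.

**Theorem 1.** *For every distribution, every $K\ge2$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\big|\widehat{\mathrm{Err}}{}^{\rm iso}-\mathrm{Err}^*\big|\le2\Delta_n+3\Big(\frac Kn\Big)^{1/3}+\sqrt{\frac{2\log(4/\delta)}n}.
$$

*The expected absolute error is at most $2\mathbb E\Delta_n+3(K/n)^{1/3}+n^{-1/2}$.*

For example, suppose that $\xi_k=f_k(\eta_k)+\epsilon_k$ with $f_k'\ge c_0>0$ and $\mathbb E\epsilon_k^2\le\sigma^2$. Take $g_k=f_k^{-1}$, extended by constants, and use $(u-r)_+\le u^2/(4r)$. This gives $\mathbb E\Delta_n\le\sigma\sqrt K/c_0$, so the noisy model of Ushio et al. (2026a) is covered too.

**Two classes versus three** The cube-root term is unnecessary for two classes.

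**Proposition 1.** *On $\mathcal P_2$, both bounds of Theorem 1 hold with $3(K/n)^{1/3}$ replaced by $n^{-1/2}$.*

This rate is optimal, since a constant $\xi$ reduces the problem to estimating a Bernoulli mean. The following family shows what changes for $K\ge3$.

**Example 1 (Interlaced posteriors).** Fix $J\ge1$. Let $x$ be uniform on the $T=\lfloor K/3\rfloor J$ cells $(j,b)$, where $j\le\lfloor K/3\rfloor$ and $b\le J$. Put

$$
\mu_b=\frac25+\frac b{20J},\qquad\lambda=\frac1{80J}.
$$

For $t\in[-1,1]^T$, the coordinates $3j-2,3j-1,3j$ on cell $(j,b)$ are

$$
\eta=(\mu_b+\lambda t_{jb},\ \mu_b-\lambda t_{jb},\ 1-2\mu_b),\qquad \xi=(\mu_b,\ \mu_b,\ 1-2\mu_b).
$$

All other coordinates are zero. Linear interpolation gives $\xi_k=f_k(\eta_k)$ with all slopes of $f_k$ in $[2/3,2]$. These distributions therefore belong to $\mathcal P_K$, and

$$
\mathrm{Err}^*=1-\frac1T\sum_{j,b}(\mu_b+\lambda|t_{jb}|).\tag{3}
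$$

**Proposition 2.** *There are absolute constants $c,C$ such that, for $K\ge3$ and $n\ge CK$, some distribution in Example 1 satisfies*

$$
\mathrm{Err}^*-\mathbb E\widehat{\mathrm{Err}}{}^{\rm iso}\ge c(K/n)^{1/3}.
$$

## 3 Optimal estimation from corrupted soft labels

By Proposition 2, a better rate requires a different estimator. We replace the maximum by a smooth function and estimate that function without bias.

The main idea is to write each posterior as a coarse local average plus increments over successively shorter windows. If all windows lie to the left of the query point, monotonicity makes every increment non-negative. Most increments are also small, so they lie near the endpoint of their domain. Smoothing can be much more accurate there at the same cost in variance.

### 3.1 Preliminaries

**Two smoothing operations** Write $\operatorname{sinc}u=\sin(u)/u$. Let $Z$ have density $\kappa\propto\operatorname{sinc}^{10}$, so that $\mathbb EZ^8<\infty$, and let $\psi=1-(1-\operatorname{sinc}^4)^2$. For a bandwidth $h>0$, we randomize a number $v$ in one of two ways.

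- *Line smoothing*, for $v\in\mathbb R$: set $\tilde v=v+hZ$.
- *Half-line smoothing*, for $v\ge0$: set $\tilde v=0$ with probability $\psi(\sqrt{v/h})$, independently of $Z$. Otherwise set $\tilde v=(\sqrt v+\sqrt hZ)^2$.

In both cases, $v\mapsto\mathbb EG(\tilde v)$ extends to an entire function for every bounded measurable $G$ (Lemma 2).

### 3.2 Proposed method

Let $\Lambda\ge1$ be a constant, and put

$$
L=\log n,\quad\rho=\Big(\frac K{nL^2}\Big)^{1/3},\quad m=\lfloor n/5\rfloor,\quad q=\lceil m\rho/K\rceil,\quad\tau=\rho^{3/2}.
$$

Break ties among soft labels using independent uniform variables. Take disjoint subsamples $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $m$, and $2m$ further observations $O_1,\dots,O_{2m}$. Draw $N\sim\mathrm{Poisson}(m)$ independently, and output $0$ if $N>2m$. Otherwise, define $\Phi(\xi)$ for a query $\xi$ as follows.

1. **Windows.** For class $k$, let $X_1<\dots<X_m$ be the $k$-th coordinates in $\mathcal D_1$, of which $r$ lie below $\xi_k$. The left and right windows of size $b$ are $(X_{r-b},X_r]$ and $(X_{r+1},X_{r+1+b}]$. For a window $W$, let $\hat\theta(W)$ be the number of points of $\mathcal D_1$ with $k$-th coordinate in $W$ and label $k$, divided by $b$. Define $\check\theta(W)$ by counting points of $\mathcal D_2$ instead, again dividing by $b$. A window is *missing* if an index falls outside $[m]$. Both estimates are then set to $0$ for a left window and to $1$ for a right window.

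2. **Candidate classes.** Let $\hat\theta_k$ be the value of $\hat\theta$ on the left window of size $q$. If $\max_k\hat\theta_k<1/(2L)$, set $\Phi(\xi)=0$. Otherwise, let the *level* $a$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ not exceeding $\max_k\hat\theta_k$. Put $S=\{k:\hat\theta_k\ge a/2\}$.

3. **Scales.** Let $I=\lceil\log_2(L/\sqrt a)\rceil$. For $0\le i\le I$, put
$$
q_i=2^{I-i}q,\qquad\ell_i=q_i/m,\qquad w_i=2^{-i}a^{-1/2}.
$$
For $k\in S$, let $W_{ki}$ be the left window of size $q_i$, let $\hat\theta_{ki}=\hat\theta(W_{ki})$, and define
$$
\varphi_{ki}(\xi',y')=\ell_i^{-1}\big(\mathbf 1\{y'=k\}-\hat\theta_{ki}\big)\mathbf 1\{\xi'_k\in W_{ki}\}.
$$
This function is zero if the window is missing. Set $\hat v_{k0}=\hat\theta_{k0}$ and $\chi_{k0}=\varphi_{k0}$. For $i\ge1$, set
$$
\hat v_{ki}=\hat\theta_{ki}-\hat\theta_{k,i-1}+\tau,\qquad\chi_{ki}=\varphi_{ki}-\varphi_{k,i-1}.
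$$

4. **Steep classes.** Let $W_k^+$ be the right window of size $q_0$. Put
$$
\check V_k=\big(\check\theta(W_k^+)\wedge3a\big)-\big(\check\theta(W_{k0})\wedge3a\big),\qquad t_a=\rho La^{13/12}.
$$
Let $H=\{k\in S:\check V_k>t_a\}$. Set $\pi_k=a|H|$ for $k\in H$ and $\pi_k=1$ otherwise.

5. **Smoothing.** Define
$$
G(u)=\Big(\min\Big\{1,\max_{k\in S}\sum_{i=0}^Iu_{ki}\Big\}-\frac1L\Big)_+,\qquad F(u)=\mathbb EG(\tilde u).
$$
The coordinates are randomized independently, by line smoothing for $i=0$ and by half-line smoothing for $i\ge1$. The bandwidths are
$$
h_{k0}=\Lambda\rho a^{1/4},\qquad h_{ki}=\frac{\Lambda\rho\,i^4\pi_k^{3/2}}{aL\sqrt{w_i}}\quad(i\ge1).
$$

6. **Bias correction.** Let $D^rF$ be the $r$-th derivative of the entire extension of $F$, viewed as a multilinear form. Set
$$
\Phi(\xi)=\sum_{A\subset[N]}m^{-|A|}\,D^{|A|}F(\hat v)\big[\chi(O_j):j\in A\big].
$$

Finally, compute the isotonic fits $\hat p_{jk}$ on $\mathcal D_2$. Our multiscale estimator $\widehat{\mathrm{Err}}{}^{\rm ms}$ is the projection onto $[0,1]$ of

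$$
1-\frac1m\sum_{j\in\mathcal D_2}\Big(\max_k\hat p_{jk}\wedge\frac1L\Big)-\frac1m\sum_{j\in\mathcal D_3}\Phi(\xi_j).\tag{4}
$$

### 3.3 Theoretical guarantee for the multiscale estimator

**Theorem 2.** *For every $\gamma\in(0,1)$ there are constants $\Lambda,c,C,n_0$, depending only on $\gamma$, such that for all $n\ge n_0$ and $3\le K\le n^{1-\gamma}$,*

$$
\sup_{\mathcal P_K}\mathbb E\big|\widehat{\mathrm{Err}}{}^{\rm ms}-\mathrm{Err}^*\big|\le C\Big(\frac K{n\log^2n}\Big)^{1/3}
$$

*and*

$$
\inf_{\widehat{\mathrm{Err}}}\ \sup_{\mathcal P_K}\mathbb E\big|\widehat{\mathrm{Err}}-\mathrm{Err}^*\big|\ge c\Big(\frac K{n\log^2n}\Big)^{1/3}.
$$

*The infimum is over all estimators, including randomized ones.*

The proof is in Appendix C. Isotonic calibration thus misses the optimal rate by a factor of exact order $(\log n)^{2/3}$.

The upper bound allows the $g_k$ to have jumps and flat parts, and it allows many classes to be nearly tied. Step 4 prevents such ties from costing extra factors in $K$. The lower bound uses only Example 1. It therefore persists when $\xi$ is a probability vector and the distortions are bi-Lipschitz.

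## 4 Conclusion and discussion

We extended the guarantee for isotonic calibration to any number of classes and found its exact rate. We then identified the minimax rate, including its logarithmic factor and its dependence on $K$.

Theorem 2 concerns expected error and leaves the range $K=n^{1-o(1)}$ open. Its estimator has large constants, and we make no claim about its computational efficiency or empirical performance. Distortions that couple the classes, such as softmax temperature scaling, need not belong to $\mathcal P_K$. They are covered only through $\Delta_n$ in Theorem 1.

## A Related work

The observation model and the use of isotonic calibration for the Bayes error are due to Ushio et al. (2026a), the closest earlier work. Ushio et al. (2026b) apply the same approach to the binary balanced error rate and AUC. Khandale (2026) studies how temperature scaling moves the plug-in estimate, and Sharma et al. (2026) study fairness constraints. Jeong et al. (2023) handle multi-class soft labels and propose a denoising method for noisy labels.

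Estimating a non-smooth functional through an unbiased estimate of a smooth approximation, with lower bounds from moment matching, goes back to Lepski et al. (1999). It was developed by Cai and Low (2011), Jiao et al. (2018) and Han et al. (2020). We follow that strategy. Those papers treat smooth regression functions, normal means and discrete distributions. Daskalakis et al. (2013) estimate distances between monotone discrete distributions by reducing the domain size.

Several other ingredients are classical. Approximation improves near the endpoint of an interval (Timan, 1963). Lemma 1 follows the min-max and martingale method of Zhang (2002). The identity behind Proposition 1 is a form of the equivalence between isotonic regression and the ROC convex hull (Fawcett and Niculescu-Mizil, 2007). Lemma 3 is a case of the Poisson chaos expansion (Last and Penrose, 2011). Our additions are the use of one-sided windows to exploit the endpoint effect at every scale, and the allocation of bandwidths across classes.

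## B Supplementary for Section 2

### B.1 Proof of Theorem 1

**Lemma 1.** *Let $z_i\sim\mathrm{Bernoulli}(p_i)$ be independent, with isotonic fit $\hat p$. Suppose that $0\le g_1\le\dots\le g_n\le1$ and $|p_i-g_i|\le r$. For $A\in(0,1]$ and $s>0$,*

$$
\mathbb E\sum_i\big(|(\hat p_i\wedge A)-(g_i\wedge A)|-r-s\big)_+\le\frac{4A^2}{s^2}.
$$

*Proof.* We may assume $s<A$. The upward deviations contribute at most

$$
\int_0^A\#\{i:g_i+r+s\le t<\hat p_i\}\,dt.
$$

Fix $t$, and let $l$ be the last index with $g_l+r+s\le t$, if there is one. Then $p_i\le t-s$ for $i\le l$. By (2), $\hat p_i>t$ for such an $i$ requires a block ending at $l$, of length at least $M=l-i+1$, whose average exceeds $t$.

Apply Ville's inequality to the exponential supermartingale in Chernoff's bound, read backwards from $l$. The probability of this event is at most $\exp(-M\,\mathrm{kl}(t,t-s))$. The Bernoulli divergence satisfies $\mathrm{kl}(u,v)\ge(u-v)^2/(2\max\{u,v\})$. Hence the expected count is at most

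$$
\sum_{M\ge1}e^{-Ms^2/(2A)}\le2A/s^2,
$$

and the expected integral is at most $2A^2/s^2$.

The downward deviations contribute at most $\int_0^{A-s}\#\{i:\hat p_i<t\le g_i-r-s\}\,dt$. The same bound follows using blocks that start at the first index with $g_i-r-s\ge t$, since $\mathrm{kl}(t,t+s)\ge s^2/(2A)$. ∎

*Proof of Theorem 1.* Condition on all $(x_i,\xi_i)$ and on the tie-breaking. Fix $r$ and the functions $g_k$. Write $g_{ik}=g_k(\xi_{ik})$ and $e_{ik}=(|\eta_k(x_i)-g_{ik}|-r)_+$.

Project $\eta_k(x_i)$ onto $[g_{ik}-r,g_{ik}+r]$. Couple $\mathbf 1\{y_i=k\}$ with a Bernoulli variable having this projected mean, independently over $i$, so that the two differ with probability $e_{ik}$. Let $\hat p'_{ik}$ be the fit to the coupled variables. The property stated after (2) gives $\mathbb E\sum_i|\hat p_{ik}-\hat p'_{ik}|\le\sum_ie_{ik}$. Moreover,

$$
\max_k|\hat p_{ik}-\eta_k(x_i)|\le2r+s+\sum_k\Big[|\hat p_{ik}-\hat p'_{ik}|+e_{ik}+\big(|\hat p'_{ik}-g_{ik}|-r-s\big)_+\Big].
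$$

Average over $i$ and apply Lemma 1 with $A=1$ and $s=2(K/n)^{1/3}$. Then take the infimum over $r$ and the $g_k$. The conditional mean of $\widehat{\mathrm{Err}}{}^{\rm iso}$ is therefore within $2\Delta_n+3(K/n)^{1/3}$ of

$$
E_n=1-\frac1n\sum_i\max_k\eta_k(x_i).
$$

Changing one label lowers one class's fit by a total of one and raises another's by a total of one. It thus changes the estimator by at most $1/n$. Apply McDiarmid's inequality to the estimator conditionally, and Hoeffding's inequality to $E_n$. Each deviates from its mean by at most $\sqrt{\log(4/\delta)/(2n)}$ with probability at least $1-\delta/2$. Each also has variance at most $1/(4n)$. Both claims follow. ∎

### B.2 Proofs for other results

*Proof of Proposition 1.* Condition as above and sort by $\xi_{i1}$. The variables $z_i=\mathbf 1\{y_i=1\}$ have non-decreasing means $p_i$. Put $S_j=\sum_{i\le j}(2z_i-1)$ for $0\le j\le n$. A path and its greatest convex minorant have the same minimum and the same endpoints. Therefore

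$$
n\widehat{\mathrm{Err}}{}^{\rm iso}=\sum_i(1-\hat p_i)+\min_j\sum_{i\le j}(2\hat p_i-1)=\sum_i(1-z_i)+\min_jS_j.
$$

Let $j^*=\#\{i:p_i<1/2\}$. Then $\sum_i(1-z_i)+S_{j^*}$ has mean $nE_n$.

The non-negative difference $S_{j^*}-\min_jS_j$ is non-decreasing in $z_i$ for $i\le j^*$ and non-increasing for $i>j^*$. Its mean is thus at most its mean when all $p_i=1/2$. In that case, reflection gives $-\mathbb E\min_jS_j\le\mathbb E|S_n|\le\sqrt n$. The conditional bias relative to $E_n$ is at most $n^{-1/2}$, and the concentration step is unchanged. ∎

*Proof of Proposition 2.* Use Example 1 with $t=0$ and $J=\lfloor(n/K)^{1/3}/40\rfloor$. For $C$ large we have $J\ge1$, and then $\sqrt{n/T}\ge200J$.

Condition on the instances. Fix a cell $(j,b)$ and a class $k\in\{3j-2,3j-1\}$. The cell's observations form a block in the order for class $k$. Let $l$ be its right end, let $B_i$ be the partial sums of the class indicators, and put $\Gamma_k=B_l-\sum_{i\le l}\hat p_{ik}\ge0$.

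Take $s=1/(40J)$ and $u=\mu_b+s$. The affine function $i\mapsto ui+\min_{i'}(B_{i'}-ui')$ lies below the greatest convex minorant, so

$$
\Gamma_k\le\max_i\big[(B_l-ul)-(B_i-ui)\big].
$$

On either side of $l$, the expression in brackets is a walk whose independent steps have range at most one and mean at most $-s$. By Hoeffding's lemma and Ville's inequality, its maximum exceeds $v$ with probability at most $e^{-8sv}$. Hence $\mathbb E\Gamma_k\le10J$.

Let $N_1,N_2$ be the counts of the two classes in the cell. The gap between the partial sums and their minorant is also non-negative at the left end of the block. It follows that

$$
\sum_{i\text{ in the cell}}\max_k\hat p_{ik}\ge\max\{N_1,N_2\}-\Gamma_{3j-2}-\Gamma_{3j-1}.
$$

Unconditionally, $N_1-N_2$ has mean zero, variance $V=2n\mu_b/T\ge1$, and fourth moment at most $V+3V^2$. Hölder's inequality gives $\mathbb E|N_1-N_2|\ge\sqrt V/2$. Thus $\mathbb E\max\{N_1,N_2\}\ge n\mu_b/T+0.2\sqrt{n/T}$. Summing over cells gives

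$$
\mathrm{Err}^*-\mathbb E\widehat{\mathrm{Err}}{}^{\rm iso}\ge\frac Tn\big(0.2\sqrt{n/T}-20J\big)\ge0.1\sqrt{T/n}\ge c(K/n)^{1/3}.\qquad∎
$$

## C Supplementary for Section 3

We first prove two general lemmas. We then analyze the windows, the variance and the bias, and finish with the proof of Theorem 2.

Throughout, $n\ge n_0(\gamma)$. Since $\rho\le n^{-\gamma/3}$, any fixed positive power of $\rho$ times any fixed power of $L$ tends to zero, uniformly in $K$. We write $P$ for the law of one observation $(\xi,y)$.

### C.1 Lemmas on smoothing and unbiased estimation

**Lemma 2.** *Half-line smoothing satisfies $(\mathbb E|\tilde v-v|^4)^{1/4}\le C\sqrt{hv}$.*

*Let $G$ be bounded and measurable, and let $F(u)=\mathbb EG(\tilde u)$, where the coordinates are smoothed independently with bandwidths $h_j$. Then $F$ extends to an entire function of exponential type. If $G$ is also $1$-Lipschitz in each coordinate, then for every multi-index $\alpha\ne0$ and every real $v$ whose half-line coordinates are non-negative,*

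$$
|\partial^\alpha F(v)|\le\big(\max_jh_j\big)\prod_{j\text{ line}}\Big(\frac C{h_j}\Big)^{\alpha_j}\prod_{j\text{ half-line}}\frac{(C/h_j)^{\alpha_j}}{\alpha_j!}.\tag{5}
$$

*The constant $C$ is absolute.*

*Proof.* Consider one coordinate first. By scaling, take $h=1$.

For real $\zeta$ we have $0\le\psi(\zeta)\le2\zeta^{-4}$ and $0\le1-\psi(\zeta)\le C(1\wedge\zeta^4)$. With $\zeta=\sqrt v$, this gives

$$
\mathbb E|\tilde v-v|^4=\psi(\zeta)\zeta^8+(1-\psi(\zeta))\,\mathbb E(2\zeta Z+Z^2)^4\le C\zeta^4=Cv^2,
$$

which is the first claim.

For complex $\zeta=s+\mathrm it$ and real $u$,

$$
|\kappa(u-\zeta)|\le\frac{Ce^{10|t|}}{(1+|u-s|)^{10}},\qquad|\psi(\zeta)|\le\frac{Ce^{8|t|}}{(1+|s|)^4}.
$$

Also $\int\kappa(u-\zeta)\,du=1$, by analytic continuation.

*Line smoothing.* The function $F(\zeta)=\int G(u)\kappa(u-\zeta)\,du$ is entire and bounded by $C\|G\|_\infty e^{10|t|}$. If $G$ is $1$-Lipschitz, then $|F(\zeta)-G(s)|\le Ce^{10|t|}$. For $r\ge1$, use Cauchy's estimate on the circle of radius $r$ about $v$. It gives $|F^{(r)}(v)|\le C^r\|G\|_\infty$ in general, and $|F^{(r)}(v)|\le C^r$ in the Lipschitz case.

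*Half-line smoothing.* The function

$$
Q(\zeta)=\psi(\zeta)G(0)+(1-\psi(\zeta))\int G(u^2)\kappa(u-\zeta)\,du
$$

is entire and even, so $F(z)=Q(\sqrt z)$ is entire. We have $|Q(\zeta)|\le C\|G\|_\infty e^{18|t|}$. If $G$ is $1$-Lipschitz, the inequality $|u^2-s^2|\le2|s||u-s|+|u-s|^2$ gives

$$
|Q(\zeta)-G(s^2)|\le C(1+|s|)e^{18|t|}.
$$

Fix $v\ge0$ and $r\ge1$. Let $R=r\max\{r,\sqrt v\}$, and consider $z=\zeta^2$ with $|z-v|\le R$.

- If $v\le4r^2$, then $t^2=(|z|-\operatorname{Re}z)/2\le R\le2r^2$.
- If $v>4r^2$, then $s^2\ge\operatorname{Re}z\ge v/2$, so $|t|=|\operatorname{Im}z|/(2|s|)\le r$.

In both cases $|t|\le2r$. Since $s^2=\operatorname{Re}z+t^2$, we get $|s^2-v|\le5R$ and $1+|s|\le CR$. Thus $|F(z)|\le C\|G\|_\infty e^{36r}$, and $|F(z)-G(v)|\le CRe^{36r}$ in the Lipschitz case. Apply Cauchy's estimate with $R\ge r^2$ and $r!\le r^r$. It gives $|F^{(r)}(v)|\le\|G\|_\infty C^r/r!$ in general, and $|F^{(r)}(v)|\le C^r/r!$ in the Lipschitz case.

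*Several coordinates.* Each operation integrates against a complex measure that depends holomorphically on its argument and has total variation of at most exponential growth. Hence $F$ is entire of exponential type, and the operations commute by Fubini's theorem.

To obtain (5), apply the Lipschitz bound in one coordinate with $\alpha_j\ge1$. After rescaling, this supplies the extra factor $h_j$. Then apply the supremum bound in each remaining coordinate. A coordinate with $\alpha_j=0$ is integrated against a probability measure and contributes a factor of one. ∎

**Lemma 3.** *Let $O_1,O_2,\dots$ be i.i.d. with law $P$, independent of $N\sim\mathrm{Poisson}(m)$. Let $U_r$ be symmetric functions of $r$ observations whose supremum norms grow at most exponentially in $r$. Define*

$$
Y=\sum_{A\subset[N]}m^{-|A|}U_{|A|}(O_A),\qquad\bar U_r(o_{1:r})=\sum_{j\ge0}\frac1{j!}\int U_{r+j}(o_{1:r},\cdot)\,dP^j.
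$$

*Then $\mathbb EY=\bar U_0$ and*

$$
\operatorname{Var}Y=\sum_{r\ge1}\frac1{r!\,m^r}\int\bar U_r^2\,dP^r.
$$

*Proof.* The mean follows from $\mathbb E\binom Nr=m^r/r!$. Expand $Y^2$ over pairs $(A,A')$. The expected number of pairs with $|A\cap A'|=r$, $|A\setminus A'|=j$ and $|A'\setminus A|=j'$ is $m^{r+j+j'}/(r!\,j!\,j'!)$. Each has weight $m^{-2r-j-j'}$. Summing over $j$ and $j'$ gives

$$
\mathbb EY^2=\sum_{r\ge0}\frac1{r!\,m^r}\int\bar U_r^2\,dP^r.
$$

All series converge absolutely, and the term $r=0$ equals $(\mathbb EY)^2$. ∎

### C.2 Properties of the windows

The estimator uses only comparisons within each coordinate. By the randomized probability integral transform, we may therefore assume that each $\xi_k$ is uniform on $(0,1)$. The functions $g_k$ remain non-decreasing. Extend them by $0$ to the left of $(0,1)$ and by $1$ to the right.

Let $|W|$ be the length of a window and $\theta(W)$ the average of $g_k$ over it. For missing windows, use the convention of Step 1. Since $K/n=\rho^3L^2$,

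$$
q\asymp\frac1{\rho^2L^2},\qquad q_i\asymp\frac{w_i}{\rho^2L},\qquad K\ell_i\asymp\rho Lw_i,\qquad w_I\asymp\frac1L,\qquad a>\frac1{4L}.\tag{6}
$$

**Lemma 4.** *With probability at least $1-1/n$ over $\mathcal D_1$, the following holds for every class, almost every query, and every size $b\ge q$. With $\ell=b/m$, the left and right windows $W^-,W^+$ satisfy*

$$
g_k(\xi_k-2\ell)\le\theta(W^-)\le g_k(\xi_k)\le\theta(W^+)\le g_k(\xi_k+2\ell).\tag{7}
$$

*Each non-missing window $W$ lies within $2\ell$ of $\xi_k$ and satisfies*

$$
\big||W|/\ell-1\big|+|\hat\theta(W)-\theta(W)|\le C\sqrt{L/b}\le C\rho L^{3/2}.\tag{8}
$$

*Proof.* Consider the events $\{\xi_k\in W\}$ and $\{\xi_k\in W,\ y=k\}$. Apply Bernstein's inequality and a union bound over classes and over intervals $W$ with endpoints in $n^{-1}\mathbb Z$. Then sandwich arbitrary intervals between these. With probability at least $1-1/n$, all the empirical probabilities are within $C(\sqrt{|W|L/n}+L/n)$ of the true ones.

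Since $q/L\to\infty$, this gives (8). It also shows that an interval containing at most $b$ points of $\mathcal D_1$ has length less than $2\ell$. This locates the non-missing windows, and it shows that a window can be missing only if $\xi_k$ is within $2\ell$ of the corresponding endpoint. Monotonicity now gives (7). ∎

Fix $\mathcal D_1$ in this event, and record four consequences. Let $\Xi_a$ be the set of queries with level $a$. Write $\theta_k$ for the average on the left window of size $q$, and $\theta_{ki}=\theta(W_{ki})$, so that $\theta_{kI}=\theta_k$.

**Candidates** By (8), $|\hat\theta_k-\theta_k|\le1/(24L)$. If Step 2 sets $\Phi=0$, then $\max_k\theta_k<1/L$. On $\Xi_a$, the set $S$ contains every maximizer of $\theta_k$, and

$$
a/3\le\theta_k\le3a\quad(k\in S),\qquad|S|\le3/a.\tag{9}
$$

The last bound uses $\sum_k\theta_k\le\sum_kg_k(\xi_k)=1$.

**Non-negative increments** The left windows are nested and share their right endpoint. Hence $d_{ki}=\theta_{ki}-\theta_{k,i-1}\ge0$ for $i\ge1$. This remains true when windows are missing.

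**Linearization** Define $v=\hat v+\int\chi\,dP$. For a non-missing window, (8) gives

$$
\Big|\hat\theta_{ki}+\int\varphi_{ki}\,dP-\theta_{ki}\Big|=|\theta_{ki}-\hat\theta_{ki}|\,\big||W_{ki}|/\ell_i-1\big|\le C\rho^2L^3\le\tau/2.
$$

For a missing window, the left side is zero. Therefore

$$
0\le v_{ki}\le d_{ki}+2\tau\quad(i\ge1),\qquad\Big|\sum_{i=0}^Iv_{ki}-\theta_k\Big|\le(I+1)\tau\le\rho.\tag{10}
$$

In particular, (5) applies at $v$.

**Average size of the increments** For $g=g_k\wedge3a$ and $u\ge0$, both $\int_0^1[g(s)-g(s-u)]\,ds$ and $\int_0^1[g(s+u)-g(s)]\,ds$ are at most $3au$. By (7) and (9), $d_{ki}\le g(\xi_k)-g(\xi_k-4\ell_i)$ for $k\in S$. Thus, for $i\ge1$,

$$
\int_{\Xi_a}\sum_{k\in S}v_{ki}\,dP\le12Ka\ell_i+6\tau/a\le C\rho\,aL\,w_i.\tag{11}
$$

### C.3 Bounds on the variance and the bias

For the analysis, extend $O_1,O_2,\dots$ to an infinite i.i.d. sequence and ignore the rule for $N>2m$.

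**Lemma 5.** *If $\Lambda=\Lambda(\gamma)$ is large enough, then conditionally on $\mathcal D_1$ and $\mathcal D_2$, the average $m^{-1}\sum_{j\in\mathcal D_3}\Phi(\xi_j)$ has mean $\sum_a\int_{\Xi_a}F(v)\,dP$ and variance at most $C\rho^2$.*

*Proof.* **A single query.** Fix $\xi\in\Xi_a$ and apply Lemma 3 with

$$
U_r^\xi(o_{1:r})=D^rF(\hat v)[\chi(o_1),\dots,\chi(o_r)].
$$

The growth condition holds because $\chi$ is bounded and $F$ has exponential type. Taylor's formula gives $\bar U_r^\xi=D^rF(v)[\chi(o_1),\dots,\chi(o_r)]$. In particular, $\mathbb E\Phi(\xi)=F(v)$.

We have $\theta_{ki}\le3a$, $\hat\theta_{ki}\le4a$ and $|W_{ki}|\le2\ell_i$. For $\omega\in\mathbb R^S$, split $\varphi_{ki}$ into its label term and its centering term. The label terms have disjoint supports, and Cauchy–Schwarz handles the centering terms. This gives

$$
\int\Big(\sum_{k\in S}\omega_k\varphi_{ki}\Big)^2dP\le C\frac{a+|S|a^2}{\ell_i}\|\omega\|^2\le\frac{Ca}{\ell_i}\|\omega\|^2.
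$$

The same bound holds for $\chi_{ki}$. Cauchy–Schwarz across scales, with weights $(i+1)^2$, then yields

$$
\frac1m\int\chi\chi^\top dP\preceq\operatorname{diag}(s_{ki}^2),\qquad s_{ki}^2=\frac{C(i+1)^2a}{q_i}\asymp\frac{(i+1)^2\rho^2aL}{w_i}.
$$

Tensor powers preserve the order of positive semidefinite matrices. Use Lemma 3, (5), and the inequality $\sum_{r\ge0}u^{2r}/(r!)^3\le\exp(3u^{2/3})$ to get

$$
\begin{aligned}
\operatorname{Var}\Phi(\xi)&\le\sum_{\alpha\ne0}\frac{s^{2\alpha}}{\alpha!}\big(\partial^\alpha F(v)\big)^2\\
&\le\big(\max_{k,i}h_{ki}\big)^2\exp\Big\{C\sum_{k\in S}\Big[\Big(\frac{s_{k0}}{h_{k0}}\Big)^2+\sum_{i\ge1}\Big(\frac{s_{ki}}{h_{ki}}\Big)^{2/3}\Big]\Big\}.
\end{aligned}
$$

The bandwidths satisfy

$$
\Big(\frac{s_{k0}}{h_{k0}}\Big)^2\le\frac{CaL}{\Lambda^2},\qquad\Big(\frac{s_{ki}}{h_{ki}}\Big)^{2/3}\le\frac{CaL}{\Lambda^{2/3}i^2\pi_k},\qquad\sum_{k\in S}\frac a{\pi_k}\le4.
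$$

The exponent is therefore at most $C\Lambda^{-2/3}L$, with $C$ absolute. Choose $\Lambda$ so that this is at most $\gamma L/6$. The exponential is then at most $\rho^{-1/2}$. From here on, constants may depend on $\Lambda$.

By (6) and $\pi_k\le3$, every bandwidth is at most $C\rho L$. Consequently,

$$
\operatorname{Var}\Phi(\xi)\le C\rho^{3/2}L^2.\tag{12}
$$

**Averaging over queries.** Put $U_r^\xi=0$ wherever Step 2 sets $\Phi=0$. The construction takes only finitely many forms as $\xi$ varies, so Lemma 3 also applies to $\int U_r^\xi\,dP(\xi)$.

Fix $r\ge1$ and observations $o_{1:r}$, with $o_1=(\xi',y')$. The value $\bar U_r^\xi(o_{1:r})$ vanishes unless $|\xi_k-\xi'_k|\le2\ell_0$ for some $k$. At every level, $\ell_0\le C\rho L^{3/2}/K$. The set of such queries thus has probability at most $C\rho L^{3/2}$. By Cauchy–Schwarz,

$$
\Big(\int\bar U_r^\xi\,dP(\xi)\Big)^2\le C\rho L^{3/2}\int(\bar U_r^\xi)^2\,dP(\xi).
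$$

Lemma 3 and (12) now give $\operatorname{Var}\int\Phi\,dP\le C\rho^{5/2}L^{7/2}\le C\rho^2$. Replacing the integral by the independent average over $\mathcal D_3$ adds at most $m^{-1}\int\mathbb E\Phi(\xi)^2\,dP\le C/m\le C\rho^2$ to the variance. ∎

**Lemma 6.** *With expectation taken over $\mathcal D_2$,*

$$
\mathbb E\sum_a\int_{\Xi_a}|F(v)-G(v)|\,dP\le C\rho.
$$

*Proof.* The objects $\Xi_a$, $S$ and $v$ do not depend on $\mathcal D_2$.

**Few classes are steep.** Put $V_k=(\theta(W_k^+)\wedge3a)-(\theta_{k0}\wedge3a)$. By (7) and (9), $d_{ki}\le V_k$ for $k\in S$. The argument for (11) also gives

$$
\int_{\Xi_a}\sum_{k\in S}V_k\,dP\le12Ka\ell_0\le C\rho La^{1/2}.
$$

For a window of size $q_0$, the binomial variance and (8) give $\mathbb E(\check\theta-\theta)^2\le C(\theta+\theta^2L)/q_0$. Concavity of truncation gives

$$
|(\check\theta\wedge3a)-(\theta\wedge3a)|\le|\check\theta-\theta|\min\{1,3a/\theta\}.
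$$

Using $aL>1/4$ and (6), we obtain

$$
\mathbb E(\check V_k-V_k)^2\le Ca^2L/q_0\le C\rho^2L^2a^{5/2}=Ca^{1/3}t_a^2.\tag{13}
$$

If $k\in H$, then $V_k>t_a/2$ or $|\check V_k-V_k|>t_a/2$. Markov's inequality and (9) therefore give

$$
\mathbb E\int_{\Xi_a}a|H|\,dP\le C(a^{5/12}+a^{1/3})\le Ca^{1/3}.\tag{14}
$$

By the definition of $G$,

$$
|G(\tilde v)-G(v)|\le\sum_{i=0}^I\max_{k\in S}|\tilde v_{ki}-v_{ki}|.
$$

We bound the terms on the right after averaging over the smoothing and over $\mathcal D_2$, and integrating over $\Xi_a$.

**The coarse scale.** Since $\mathbb EZ^8<\infty$, the term $i=0$ contributes at most $C\rho a^{1/4}(3/a)^{1/8}\le C\rho a^{1/8}$.

For $i\ge1$, any $S'\subset S$ and $p\in\{2,4\}$, Lemma 2 bounds the smoothing expectation of $\max_{k\in S'}|\tilde v_{ki}-v_{ki}|$ by

$$
C\Big(\sum_{k\in S'}(h_{ki}v_{ki})^{p/2}\Big)^{1/p}.\tag{15}
$$

Write $h_i=\Lambda\rho i^4/(aL\sqrt{w_i})$ for the common bandwidth of the classes outside $H$.

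**Steep classes.** For $k\in H$ we have $h_{ki}=(a|H|)^{3/2}h_i\le\sqrt3\,a|H|h_i$. Apply (15) with $p=2$, followed by Cauchy–Schwarz, (11) and (14). The contribution is at most

$$
C\big(a^{1/3}h_i\,\rho\,aL\,w_i\big)^{1/2}\le C\rho\,i^2\,2^{-i/4}a^{1/24}.
$$

**Other classes.** We bound this contribution in two ways. First, (15) with $p=2$, Jensen's inequality and (11) give

$$
C\big(h_i\,\rho\,aL\,w_i\big)^{1/2}\le C\rho\,i^2\,2^{-i/4}a^{-1/8}.
$$

Second, for $k\in S\setminus H$ we have $v_{ki}\le t_a+|\check V_k-V_k|+2\tau$. Since $\tau\le t_a$, (13) implies $\mathbb E[v_{ki}^2\mathbf 1\{k\notin H\}]\le Ct_av_{ki}$. Hence (15) with $p=4$, Jensen's inequality and (11) give

$$
C\big(h_i^2\,t_a\,\rho\,aL\,w_i\big)^{1/4}\le C\rho\,i^2a^{1/48}.
$$

The geometric mean of these two bounds, with weights $1/8$ and $7/8$, is $C\rho\,i^2\,2^{-i/32}a^{1/384}$.

All three contributions sum to at most $C\rho$ over the scales $i$ and the dyadic levels $a\le1$. ∎

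### C.4 Proof of Theorem 2

*Upper bound.* Decompose the optimal accuracy as

$$
1-\mathrm{Err}^*=\mathbb E\Big[\max_k\eta_k\wedge\frac1L\Big]+\mathbb E\Big(\max_k\eta_k-\frac1L\Big)_+.
$$

For the first term, apply Lemma 1 to each class on $\mathcal D_2$, with $A=1/L$, $r=0$ and $s=\rho$. The first average in (4) estimates this term with expected absolute error at most

$$
\rho+\frac{4K}{mL^2\rho^2}+m^{-1/2}\le C\rho.
$$

For the second term, work on the event of Lemma 4. By (7), replacing $\eta_k$ by $\theta_k$ changes it by at most

$$
\sum_k\int(g_k(\xi_k)-\theta_k)\,dP\le2Kq/m\le C\rho.
$$

The quantity $(\max_k\theta_k-1/L)_+$ vanishes outside $\bigcup_a\Xi_a$. On each $\Xi_a$ it is within $\rho$ of $G(v)$, by (10) and because $S$ contains the maximizers. Lemmas 5 and 6 thus show that the second average in (4) has expected absolute error at most $C\rho$.

Projection onto $[0,1]$ cannot increase the error. The failure of Lemma 4 and the event $N>2m$ add at most $1/n+e^{-m/3}\le C\rho$.

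*Lower bound.* We use Lemma 1 of Cai and Low (2011), together with Bernstein's theorem on polynomial approximation of $|t|$, as quoted there. They give an absolute $c>0$ with the following property. For every even $M\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $M$ and for which

$$
\int|t|\,d\nu_1-\int|t|\,d\nu_0\ge c/M.
$$

Take $M=2\lceil L\rceil$, and use Example 1 with $J=\lceil(n/(KL))^{1/3}\rceil$. For $n\ge n_0$, we have $\lambda\asymp\rho L$ and $c(n/L)^{1/3}\le T\le n$. Consider the priors $\nu_0^{\otimes T}$ and $\nu_1^{\otimes T}$ on $t$.

By (3), the two prior means of $\mathrm{Err}^*$ differ by some $\Delta\ge c\lambda/M\ge c\rho$. Both prior variances are at most $\lambda^2/T=o(\Delta^2)$.

It remains to show that the two mixtures of sampling distributions are close. Reveal each observation's cell, and whether its label is the third class of that cell. This information has the same law for every $t$. Given it, cell $(j,b)$ contains some number $N'$ of independent signs with mean $\beta t_{jb}$, where $\beta=\lambda/\mu_b\le1/(32J)$. Under either mixture, the cells are conditionally independent.

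Relative to uniform signs $\varepsilon\in\{\pm1\}^{N'}$, the mixture density in one cell under a prior $\nu$ is

$$
\sum_{A\subset[N']}\beta^{|A|}\Big(\int t^{|A|}\,d\nu\Big)\prod_{i\in A}\varepsilon_i.
$$

The products of signs are orthonormal, and the moments agree up to order $M$. The conditional total variation distance in this cell is therefore at most

$$
\Big(\sum_{r>M}\binom{N'}r\beta^{2r}\Big)^{1/2}.
$$

We have $\mathbb E\binom{N'}r\le(n/T)^r/r!$. Since $\lfloor K/3\rfloor\ge K/5$, we also have $\beta^2n/T\le L/100$. Sum over cells and apply Jensen's inequality. The total variation distance between the two mixtures is at most

$$
T\Big(\sum_{r>M}\Big(\frac{eL}{100r}\Big)^r\Big)^{1/2}\le Tn^{-4}\le n^{-3}.
$$

Given any estimator, test between the priors by choosing the nearer prior mean. The two error probabilities sum to at least $1-n^{-3}$. By Chebyshev's inequality, $\mathrm{Err}^*$ is within $\Delta/4$ of its prior mean with probability $1-o(1)$. Under one of the priors, the estimator therefore errs by at least $\Delta/4$ with probability at least $1/2-o(1)$. Its worst-case expected absolute error is at least $c\rho$. ∎
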